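\documentclass[oneside,a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,fullpage,booktabs,tikz}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\PoA}{\mathsf{PoA}}

\begin{document}

\title{The Shape of the Price of Anarchy in Routing Games with BPR Costs}
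\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cominetti, Dose, and Scarsini proved that, in a nonatomic routing game with one
origin-destination pair and affine costs, the price of anarchy is valley-shaped
(monotone, or first nonincreasing and then nondecreasing) on every demand interval
where the set of shortest paths is constant. We determine exactly how far this
theorem extends to BPR costs $a_ex^d+b_e$ with nonnegative coefficients and a common
real degree $d>0$. It holds on all series-parallel networks for every $d\ge1$. If $d$
exceeds the golden ratio $\varphi$, these are the only networks on which it holds for
all coefficients. If $1<d\le\varphi$, there is exactly one more family: Wheatstone
networks whose bridge is replaced by a series-parallel network. If $d<1$, it fails on
every network with more than one path. For each $d>1$ we also construct games with
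arbitrarily many peaks between consecutive breakpoints, and a game whose price of
anarchy is not maximized at any breakpoint.
\end{abstract}

\maketitle
\tableofcontents

%======================================================================
\section{Introduction}
%======================================================================

In a nonatomic routing game a continuum of drivers travels through a network whose
edges slow down as they fill up. At a Wardrop equilibrium everybody takes a shortest
path. The price of anarchy (PoA) compares the resulting total delay with the least
total delay that a planner could achieve. On a fixed network this ratio rises and
falls as the demand grows, and one would like to know where its peaks are.

For affine costs the answer was given by \citet{CDS}. The set of shortest paths
changes at finitely many demands, called breakpoints. Between two consecutive
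breakpoints the PoA is monotone, or it first goes down and then goes up. In
particular, its maximum is found by inspecting the breakpoints.

Traffic models, however, commonly use the Bureau of Public Roads (BPR) costs
$a_ex^d+b_e$, most often with $d=4$. \citet{DAm} recently found a six-edge network
with quartic costs on which the PoA has a peak that is not a breakpoint. He left open
what happens on parallel and series-parallel networks, how many such peaks there can
be, and whether his network is minimal. This paper answers these questions, for every
degree.

\subsection{Our contribution}

We consider directed networks with a single origin-destination (OD) pair, in which
every edge lies on a simple OD path. Directed cycles are allowed. Say that a network
has the \emph{valley property in degree $d$} if, for all costs $a_ex^d+b_e$ with
$a_e,b_e\ge0$, the PoA has the shape just described on every open interval where the
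set of shortest paths is constant. Our main result,
Theorem~\ref{th:classification}, is the following classification, in which
$\varphi=(1+\sqrt5)/2$.

\begin{center}
\begin{tabular}{ll}
\toprule
degree & networks with the valley property\\
\midrule
$0<d<1$ & single paths\\
$d=1$ & all networks \citep{CDS}\\
$1<d\le\varphi$ & series-parallel networks and SP-bridged networks\\
$d>\varphi$ & series-parallel networks\\
\bottomrule
\end{tabular}
\end{center}

An SP-bridged network is a Wheatstone network, possibly subdivided and extended at
its terminals, whose bridge is an arbitrary series-parallel network
(Figure~\ref{fi:bridged}). In all the cases in the table, the PoA is either
identically $1$ or maximized at a breakpoint.

The positive part rests on two results that hold on every network, and also for
several OD pairs with proportional demands. First, for $d\ge1$ the PoA is
valley-shaped on any interval where the shortest paths do not change and no
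equilibrium edge cost decreases (Theorem~\ref{th:monotone}). This comes from an
identity for the second derivative of the equilibrium cost. The identity contains the
factor $d-1$, which explains why affine costs need no monotonicity assumption.
Second, for $1\le d\le\varphi$ the PoA is nonincreasing on any interval where a social
optimum uses only paths that are shortest at equilibrium
(Theorem~\ref{th:golden}). This statement is false for every $d>\varphi$.

The negative part also shows that nothing bounds the number of peaks in terms of the
degree alone. For every $d>1$ and every $N$, a network with $N+5$ edges can have $N$
peaks with no breakpoint among them (Corollary~\ref{co:many}). For every $d\ne1$ there
is a game in which no breakpoint maximizes the PoA (Proposition~\ref{pr:concave} and
Example~\ref{ex:global}). We do not classify the networks on which the global maximum
is always at a breakpoint.

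\subsection{Related work}

Worst-case bounds on the PoA are due to \citet{RT} and \citet{Rou}, and they do not
depend on the topology of the network. The oscillation of the PoA with the demand was
observed by \citet{YGJ}. \citet{OCW} related it to changes in the set of shortest
paths. They also gave the scaling law between equilibria and optima for BPR costs,
which we use throughout and whose affine case is in \citet{RT}. The limits in light
and heavy traffic were studied by \citet{CCMS} and \citet{WMCX}.

Besides proving the affine theorem, \citet{CDS} showed that it fails on two parallel
links with costs $x$ and $1+x^2$. The assumption of a common degree therefore cannot
be dropped. \citet{Dos} studied the demands at which the equilibrium is optimal on two
links with polynomial costs. For several OD pairs and affine costs, \citet{WSW} proved
that the maximum of the PoA over the closure of a cell of the demand space is attained
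on its boundary. The work closest to ours is that of \citet{DAm}, whose
computer-assisted counterexample is a Wheatstone network in series with one edge. Our
counterexamples are analytic, but they share with his the device of adding a large
constant to the cost of every path.

Expressing the derivative of an equilibrium through a quadratic program, or an
electrical network, is a standard technique \citep{JP,KW}. Smoothness of the PoA away
from breakpoints was proved by \citet{CDSphase} for costs with positive derivatives.
\citet{WSW} removed this positivity on regions where some equilibrium has a fixed
support. Proposition~\ref{pr:first} is the variant that we need.

Finally, series-parallel networks are known to be the ones that exclude Braess's
paradox \citep{Mil,CDH}. We use their description by a forbidden Wheatstone subnetwork
\citep{CDH,CGS}, and the monotonicity of their equilibria \citep{CDS}.

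\subsection{Organization of the paper}

Section~\ref{se:model} fixes the model. Section~\ref{se:diff} computes derivatives of
the equilibrium cost. Section~\ref{se:shape} proves the positive results.
Section~\ref{se:examples} builds the counterexamples and completes the classification.

%======================================================================
\section{The nonatomic congestion model}\label{se:model}
%======================================================================

A \emph{network} $\G$ is a finite directed multigraph with edge set $\E$, an origin
$O$, and a destination $D\neq O$, in which every vertex and every edge lies on a simple
$O$-$D$ path. We write $\cP$ for the set of all these paths. A \emph{subnetwork} is a
union of some of them. A flow of demand $\mu$ is a vector $f\in\R_+^{\cP}$ with
$\sum_pf_p=\mu$. It induces the loads $x_e=\sum_{p\ni e}f_p$, and $\mathcal X_\mu$
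denotes the set of load vectors obtained in this way.

Throughout the paper the costs are \emph{of degree $d$}, meaning that
\[
c_e(x)=a_ex^d+b_e,\qquad a_e,b_e\ge0,
\]
with the same real number $d>0$ on all edges. So that the PoA is defined, we assume
that no path in $\cP$ has identically zero cost.

\subsection{Wardrop equilibrium}

A flow is an \emph{equilibrium} if it uses only paths that are shortest for the edge
lengths $c_e(x_e)$. By \citet{BMW}, the equilibria are the flows whose loads solve
\[
V(\mu)=\min_{x\in\mathcal X_\mu}\sum_eC_e(x_e),\qquad C_e(x)=\int_0^xc_e(y)\,dy.
\]
At an equilibrium of demand $\mu$, let $\tau_e(\mu)=c_e(x_e)$, let $\lambda(\mu)$ be
the length of a shortest path, and let $\cP(\mu)$ be the set of shortest paths.

These objects do not depend on the equilibrium, the functions $\tau_e$ and $\lambda$
are continuous, and $V$ is convex with $V'=\lambda$ \citep[Proposition~3.1]{CDS}. We
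recall why. The optimality conditions of two equilibrium loads $x,\bar x$ add up to
$\sum_e(c_e(x_e)-c_e(\bar x_e))(x_e-\bar x_e)\le0$, which gives uniqueness of $\tau$.
Limits of equilibria are equilibria, which gives continuity. Convexity of the $C_e$
gives $V(\nu)\ge V(\mu)+\lambda(\mu)(\nu-\mu)$, so $\lambda$ is a continuous
subgradient of $V$.

The \emph{active network} is the union of the paths in $\cP(\mu)$. The length of an
active edge is the difference between the distances from $O$ to its ends. Hence every
$O$-$D$ path in the active network is shortest, and the active network and $\cP(\mu)$
determine each other.

\begin{definition}
A \emph{phase} is an open interval of demands on which the active network is constant.
A \emph{breakpoint} is a positive demand that belongs to no phase.
\end{definition}

\citet{CDS} require in addition that the active network take two different constant
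values on the two sides of a breakpoint. The definitions agree for affine costs and
for series-parallel networks, where they show that each active network occurs on an
interval of demands.

\subsection{Social optimum and efficiency of equilibria}

A flow is \emph{optimal} if it minimizes the social cost $\sum_ex_ec_e(x_e)$. The
optimal social cost per unit of demand is
\begin{equation}\label{eq:A}
A(\mu)=\min_{y\in\mathcal X_1}\sum_e\bigl(\mu^da_ey_e^{d+1}+b_ey_e\bigr)>0,
\end{equation}
and the price of anarchy is $\PoA(\mu)=\lambda(\mu)/A(\mu)\ge1$. We set
\[
k=(d+1)^{1/d}.
\]
The next lemma collects known facts in the form that we need \citep{OCW,CCMS}.

\begin{lemma}\label{le:optimum}
Let $d>0$.
\begin{enumerate}
\item[(a)] If $f$ is an equilibrium of demand $k\mu$, then $f/k$ is optimal for the
demand $\mu$. Moreover, $A(\mu)=V(k\mu)/(k\mu)$.
\item[(b)] The function $A$ is $C^1$, nondecreasing, and concave in the variable
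$s=\mu^d$. For every minimizer $y$ in \eqref{eq:A},
\begin{equation}\label{eq:Aprime}
A'(\mu)=d\mu^{d-1}\sum_ea_ey_e^{d+1}.
\end{equation}
\item[(c)] The PoA is continuous, and it tends to $1$ as $\mu\to0$ and as
$\mu\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the identity $C_e(kx)=kxc_e(x)$, and it shows that $A$ is $C^1$.
By \eqref{eq:A}, $A$ is a minimum of nondecreasing affine functions of $s$. Any of
these that attains the minimum is tangent to $A$. This gives (b).

For (c), note that $A(\mu)$ is the mean of the nondecreasing function $\lambda$ over
$(0,k\mu)$. This settles each end at which $\lambda$ has a finite positive limit. If
$\lambda\to0$ at $0$, then for small $\mu$ only edges with $b_e=0$ are used. There
$V$ is a multiple of $\mu^{d+1}$, so $\lambda=A$. If $\lambda\to\infty$ at $\infty$,
then $A\to\infty$, so $m=\min_{y\in\mathcal X_1}\sum_ea_ey_e^{d+1}$ is positive. In
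this case $\mu\lambda(\mu)=(d+1)V(\mu)+O(\mu)=m\mu^{d+1}+O(\mu)$, while
$A(\mu)=m\mu^d+O(1)$.
\end{proof}

\begin{definition}
A continuous function $g$ has \emph{$N$ peaks} on an interval if the interval contains
points $\mu_0<\dots<\mu_{2N}$ with
$g(\mu_{2i-1})>\max\{g(\mu_{2i-2}),g(\mu_{2i})\}$ for $i=1,\dots,N$. It is
\emph{valley-shaped} if it has no peak. A network has the \emph{valley property in
degree $d$} if, for all costs of degree $d$, the PoA is valley-shaped on every phase.
\end{definition}

Thus valley-shaped means quasiconvex: the function is monotone, or first nonincreasing
and then nondecreasing. Constant pieces must be allowed, since already for affine costs
the PoA can equal $1$ on an interval.

\subsection{Network topologies}

A network is \emph{series-parallel} (SP) if it is obtained from single edges by series
and parallel compositions.

\begin{definition}
A \emph{two-route network} $\Theta$ consists of a path from $O$ to a vertex $o$, two
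paths from $o$ to a vertex $t$, and a path from $t$ to $D$, all disjoint except at these
endpoints. The first and last paths are the \emph{stems}, and they may have no edges.
The other two are the \emph{branches}.

A \emph{bridged network} is the union of $\Theta$ and a network $\B$, the
\emph{bridge}, that meets $\Theta$ only at its origin $u$ and its destination $v$. Here
$u$ is an interior vertex of the first branch and $v$ is an interior vertex of the
second. The network is \emph{SP-bridged} if $\B$ is SP. It is a \emph{Wheatstone
network} if $\B$ is a single path.
\end{definition}

The vertices $u$ and $v$ cut the branches into four \emph{segments}, numbered as in
Figure~\ref{fi:bridged}. The two $O$-$D$ paths of $\Theta$ are the \emph{outer paths}.

\begin{figure}[ht]
\begin{tikzpicture}[scale=.85,
 vx/.style={circle,draw,minimum size=7mm,inner sep=0pt},
 lb/.style={midway,fill=white}]
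\node[vx] (O) at (-5,0) {$O$};
\node[vx] (o) at (-2.6,0) {$o$};
\node[vx] (u) at (0,1.6) {$u$};
\node[vx] (v) at (0,-1.6) {$v$};
\node[vx] (t) at (2.6,0) {$t$};
\node[vx] (D) at (5,0) {$D$};
\draw[->,thick,dashed] (O) -- (o);
\draw[->,thick] (o) -- node[lb] {$1$} (u);
\draw[->,thick] (u) -- node[lb] {$2$} (t);
\draw[->,thick] (o) -- node[lb] {$3$} (v);
\draw[->,thick] (v) -- node[lb] {$4$} (t);
\draw[->,thick] (u) -- node[lb,draw] {$\B$} (v);
\draw[->,thick,dashed] (t) -- (D);
\end{tikzpicture}
\caption{A bridged network. The segments $1,\dots,4$ and the dashed stems are paths.}
\label{fi:bridged}
\end{figure}

We use two published results on SP networks.
\begin{itemize}
\item[(SP1)] In an SP network with continuous nondecreasing costs, equilibria can be
chosen so that all loads are nondecreasing in the demand. Moreover, the active network
is nondecreasing under inclusion \citep[Section~3]{CDS}. In particular, every $\tau_e$
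is nondecreasing.
\item[(SP2)] A network that is not SP has a Wheatstone subnetwork. Indeed, such a
network admits Braess's paradox \citep{CDH}, and every network that admits the paradox
has a Wheatstone subnetwork \citep[Theorem~4.10 of the arXiv version]{CGS}.
\end{itemize}

%======================================================================
\section{Derivatives of the equilibrium cost}\label{se:diff}
%======================================================================

In this section $d\ge1$ and the network is arbitrary. For an equilibrium load $x$ of
demand $\mu$, put
\[
r_e(\mu)=c_e'(x_e)=d\,a_ex_e^{d-1},
\]
with the convention $0^0=1$. If $a_e>0$, then $x_e$ is determined by $\tau_e(\mu)$ and
is continuous in $\mu$. If $a_e=0$, then $r_e=0$. So $r_e$ is always well defined and
continuous.

\begin{proposition}\label{pr:first}
Let $I$ be a phase, and let $Z\subset\R^{\E}$ be the affine hull of the incidence
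vectors of its shortest paths. Then $\lambda$ and $\PoA$ are $C^1$ on $I$, and
\[
\lambda'(\mu)=\min_{z\in Z}\sum_er_e(\mu)z_e^2 .
\]
\end{proposition}

\begin{proof}
For $\rho\in\R_+^{\E}$ let $R(\rho)=\min_{z\in Z}\sum_e\rho_ez_e^2$. As a minimum of
linear functions, $R$ is upper semicontinuous. If $\rho^n\to\rho$ in $\R_+^{\E}$ and
$0<\delta<1$, then eventually $\rho^n\ge(1-\delta)\rho$, and so
$R(\rho^n)\ge(1-\delta)R(\rho)$. Hence $R$ is continuous.

Take $\mu\ne\nu$ in $I$, with equilibrium loads $x$ and $\bar x$, and define
\[
\bar z=\frac{\bar x-x}{\nu-\mu}\in Z,\qquad
\bar r_e=\int_0^1c_e'\bigl(x_e+h(\bar x_e-x_e)\bigr)\,dh .
\]
Then $\bar r_e\bar z_e=(\tau_e(\nu)-\tau_e(\mu))/(\nu-\mu)$. Summing along shortest
paths and taking affine combinations, we obtain
\begin{equation}\label{eq:secant}
\sum_e\bar r_e\bar z_ez_e=\frac{\lambda(\nu)-\lambda(\mu)}{\nu-\mu}
\qquad\text{for all }z\in Z.
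\end{equation}
The left-hand side is constant on $Z$, which is the first-order condition for $\bar z$
to minimize $\sum_e\bar r_ez_e^2$ on $Z$. Taking $z=\bar z$ shows that the difference
quotient equals $R(\bar r)$. As $\nu\to\mu$ we have $\bar r\to r(\mu)$. Thus
$\lambda'=R\circ r$, which is continuous. The claim on the PoA follows from
Lemma~\ref{le:optimum}(b).
\end{proof}

The next identity measures the convexity of $\lambda$ in the variable $s=\mu^d$.

\begin{proposition}\label{pr:second}
Suppose that the set $S=\{e:a_ex_e>0\}$ is constant on a phase $I$. Then on $I$ the
loads $x_e$ with $e\in S$ are $C^1$, the function $\lambda$ is $C^2$, and
\begin{equation}\label{eq:second}
\mu^d\bigl(\mu^{1-d}\lambda'\bigr)'
=(d-1)\sum_{e\in S}\frac{r_e}{\mu x_e}\,(\mu x_e'-x_e)^2\,x_e' .
\end{equation}
\end{proposition}

\begin{proof}
If $S$ is empty, then $\lambda$ is constant. Otherwise, keep the notation of the
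previous proof. Let $Z_0$ be the set of $z\in Z$ that vanish on all edges $e\notin S$
with $a_e>0$. It contains $\bar z$ and $x/\mu$. Also, all terms with $e\notin S$ vanish
in \eqref{eq:secant}.

For $\rho\in(0,\infty)^S$, the form $\sum_{e\in S}\rho_ez_e^2$ has a unique minimizer
$\zeta(\rho)$ on the projection of $Z_0$ to $\R^S$. This minimizer is smooth in $\rho$,
and the minimum value $R_S(\rho)$ satisfies
$\partial R_S/\partial\rho_e=\zeta_e(\rho)^2$. By \eqref{eq:secant}, we have
$\bar z_e=\zeta_e(\bar r)$ for $e\in S$. Letting $\nu\to\mu$ gives $x_e'=\zeta_e(r)$,
which is continuous. Passing to the limit in \eqref{eq:secant} with $z=\bar z$ and with
$z=x/\mu$ gives
\begin{equation}\label{eq:two}
\lambda'=R_S(r)=\sum_{e\in S}r_e(x_e')^2=\sum_{e\in S}r_ex_e'\,\frac{x_e}{\mu}.
\end{equation}
Since $r_e'=(d-1)r_ex_e'/x_e$, differentiating $R_S(r)$ yields
$\lambda''=(d-1)\sum_{e\in S}r_e(x_e')^3/x_e$. Now write $\lambda'$ as twice the first
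sum in \eqref{eq:two} minus the second. Then
\[
\mu\lambda''-(d-1)\lambda'
=(d-1)\sum_{e\in S}r_e\Bigl(\frac{\mu(x_e')^3}{x_e}-2(x_e')^2+\frac{x_e'x_e}{\mu}\Bigr),
\]
which is \eqref{eq:second}.
\end{proof}

We also need an upper bound that is valid at every demand. Write
$D_+g(\mu)=\liminf_{h\downarrow0}(g(\mu+h)-g(\mu))/h$. Recall that a continuous function
with $D_+g\le0$ throughout an interval is nonincreasing there.

\begin{lemma}\label{le:dini}
Let $f$ be an equilibrium of demand $\mu$. Let $g\in\R^{\cP}$ be supported on
$\cP(\mu)$, with $\sum_pg_p=1$ and $f+hg\ge0$ for small $h>0$. Put
$z_e=\sum_{p\ni e}g_p$. Then $D_+\lambda(\mu)\le\sum_er_e(\mu)z_e^2$.
\end{lemma}

\begin{proof}
The flow $f+hg$ has demand $\mu+h$, and $\sum_e\tau_e(\mu)z_e=\lambda(\mu)$. Each $C_e$
is $C^2$ on $[0,\infty)$, so Taylor's formula gives
\[
\int_\mu^{\mu+h}\bigl(\lambda(\nu)-\lambda(\mu)\bigr)\,d\nu
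=V(\mu+h)-V(\mu)-h\lambda(\mu)\le\frac{h^2}{2}\sum_er_ez_e^2+o(h^2).
\]
This is impossible if $D_+\lambda(\mu)>\sum_er_ez_e^2$.
\end{proof}

%======================================================================
\section{Behavior of the price of anarchy}\label{se:shape}
%======================================================================

\subsection{Monotone equilibria and series-parallel networks}

Our first theorem contains the affine one. For larger degrees, it says that a peak
inside a phase requires an edge that loses traffic as the demand grows.

\begin{theorem}\label{th:monotone}
Let $d\ge1$ and let $I$ be a phase. Suppose that $d=1$, or that every $\tau_e$ is
nondecreasing on $I$. Then the PoA is $C^1$ and valley-shaped on $I$, and each of its
stationary points in $I$ minimizes it over $I$.
\end{theorem}

\begin{proof}
We first show that $\lambda$ is convex in $s=\mu^d$, that is, that $\mu^{1-d}\lambda'$
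is nondecreasing on $I$. If $d=1$, then $r_e=a_e$, so $\lambda'$ is constant by
Proposition~\ref{pr:first}. In the other case the set $S=\{e:\tau_e(\mu)>b_e\}$ grows
with $\mu$. Removing finitely many points therefore splits $I$ into phases on which $S$
is constant. On each of them $x_e'\ge0$ for $e\in S$, so the right-hand side of
\eqref{eq:second} is nonnegative. Since $\lambda'$ is continuous on all of $I$, the
claim follows.

By Lemma~\ref{le:optimum}(b), the function $\lambda-\rho A$ is then convex in $s$ for
every number $\rho\ge0$. Hence the sets $\{\mu\in I:\PoA(\mu)\le\rho\}$ are intervals,
and there is no peak. If $\mu$ is stationary and $\rho=\PoA(\mu)$, then $\lambda-\rho A$
vanishes at $\mu$ together with its derivative. It is thus nonnegative on $I$.
\end{proof}

Together with (SP1), this gives the following.

\begin{corollary}\label{co:SP}
On an SP network with costs of degree $d\ge1$, the conclusions of
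Theorem~\ref{th:monotone} hold on every phase.
\end{corollary}

\subsection{Degrees up to the golden ratio}

The golden ratio enters through an elementary inequality.

\begin{lemma}\label{le:golden}
Let $1\le d\le\varphi$ and $\omega=\frac12(d+1+1/d)$. For all $\xi,y\ge0$,
\[
\xi^{d-1}\bigl(\xi+\omega(y-\xi)\bigr)^2
+\frac1{d^2}\bigl((d+1)y^d-\xi^d\bigr)(\xi-y)\le y^{d+1}.
\]
\end{lemma}

\begin{proof}
By continuity and homogeneity we may assume $\xi=1$ and $y>0$. Let $F(y)$ be the
right-hand side minus the left-hand side. Then $F(1)=0$ and
$F'(1)=d+1-2\omega+1/d=0$. Expanding,
\[
\frac{F(y)}{y}=\Bigl(1+\frac{d+1}{d^2}\Bigr)y^d-\frac{d+1}{d^2}\,y^{d-1}
-\omega^2y+2\omega(\omega-1)-\frac1{d^2}
+\Bigl(\frac1{d^2}-(\omega-1)^2\Bigr)\frac1y .
\]
The condition $d\le\varphi$ means $d^2-d\le1$. It gives
$0<\omega-1=(d^2-d+1)/(2d)\le1/d$, so the coefficient of $1/y$ is nonnegative. As
$1\le d\le2$, every term is convex on $(0,\infty)$. The convex function $F(y)/y$
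vanishes at $1$ together with its derivative, and so it is nonnegative.
\end{proof}

\begin{theorem}\label{th:golden}
Let $1\le d\le\varphi$. Let $J$ be an interval such that, for each $\mu\in J$, some
optimal flow of demand $\mu$ uses only paths in $\cP(\mu)$. Then $\lambda-A$ and
$\PoA$ are nonincreasing on $J$.
\end{theorem}

\begin{proof}
Fix $\mu\in J$. Let $f$ be an equilibrium and $\tilde f$ an optimal flow as in the
statement, with loads $\mu\xi$ and $\mu y$. Both use only shortest paths, so
\[
\sum_e\bigl(a_e\mu^d\xi_e^d+b_e\bigr)(\xi_e-y_e)=0 .
\]
The optimality condition for $\tilde f$ gives
\[
\sum_e\bigl((d+1)a_e\mu^dy_e^d+b_e\bigr)(\xi_e-y_e)\ge0 .
\]
Subtracting, we obtain
\begin{equation}\label{eq:VI}
\sum_ea_e\bigl((d+1)y_e^d-\xi_e^d\bigr)(\xi_e-y_e)\ge0 .
\end{equation}
The vector $g=((1-\omega)f+\omega\tilde f)/\mu$ satisfies the assumptions of
Lemma~\ref{le:dini}, because $f+hg$ is a nonnegative combination of $f$ and $\tilde f$
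for small $h>0$. That lemma, followed by Lemma~\ref{le:golden}, \eqref{eq:VI}, and
\eqref{eq:Aprime}, yields
\[
D_+\lambda(\mu)\le d\mu^{d-1}\sum_ea_e\xi_e^{d-1}\bigl(\xi_e+\omega(y_e-\xi_e)\bigr)^2
\le d\mu^{d-1}\sum_ea_ey_e^{d+1}=A'(\mu).
\]
Hence $\lambda-A$ is nonincreasing on $J$. It is also nonnegative, and $A$ is positive
and nondecreasing. So $\PoA=1+(\lambda-A)/A$ is nonincreasing.
\end{proof}

\begin{remark}\label{re:multi}
Theorems~\ref{th:monotone} and~\ref{th:golden} hold for nonatomic congestion games with
several commodities $i$, costs of degree $d$, and proportional demands $\alpha_i\mu$,
where $\alpha_i>0$. A phase is then an open interval on which each commodity has a
constant set of cheapest strategies. To see this, replace paths by tuples $(p_i)_i$ of
strategies, and give a tuple the incidence vector $\sum_i\alpha_i\mathbf 1_{p_i}$.
Taking marginals and products turns flows on tuples into multi-commodity flows and back.
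It preserves loads, equilibria, and optima. The proofs of the two theorems, and of the
results on which they rest, use only that the incidence vectors are finitely many
nonnegative vectors. For example, singleton congestion games have monotone equilibria
\citep{CDSmono}, so for them Theorem~\ref{th:monotone} applies on every phase.
\end{remark}

\subsection{SP-bridged networks}

In a bridged network the load on the bridge may decrease as the demand grows. We show
that, for $d\le\varphi$, the PoA cannot increase while the cost of the bridge is falling.

\begin{theorem}\label{th:bridged}
Every SP-bridged network has the valley property in each degree $1<d\le\varphi$.
\end{theorem}

\begin{proof}
Merge each segment into one edge $i\in\{1,2,3,4\}$, and merge the two stems into one
edge $0$, with cost zero if both are trivial. The merged costs are again of degree $d$.
Let $x_5$ be the flow through $\B$, and let $\tau_5(\mu)$ be the length of a shortest
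$u$-$v$ path at equilibrium. An equilibrium restricts to an equilibrium of $\B$ with
demand $x_5$. Hence $\tau_i$ is a nondecreasing function of $x_i$ for $i=1,\dots,5$.
Also,
\begin{equation}\label{eq:cons}
x_1=x_2+x_5,\qquad x_4=x_3+x_5,\qquad x_1+x_3=x_2+x_4=\mu .
\end{equation}
When we compare two demands $\mu$ and $\nu$, we denote their equilibrium loads by $x$
and $\bar x$, and $\Delta$ stands for the value at $\nu$ minus the value at $\mu$.

We begin with a property of the bridge, valid for any two demands in either order.
\begin{itemize}
\item[(B)] If $\tau_5(\mu)\le\tau_5(\nu)$, then $\tau_e(\mu)\le\tau_e(\nu)$ for all
edges $e$ of $\B$, and every $u$-$v$ path used at $\mu$ is a shortest $u$-$v$ path
at $\nu$.
\end{itemize}
If $x_5\le\bar x_5$, this follows from (SP1). If $x_5>\bar x_5$, then (SP1) gives
$\tau_e(\mu)\ge\tau_e(\nu)$ on $\B$. Equality holds along each $u$-$v$ path used at
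$\mu$, because its length at $\mu$ is $\tau_5(\mu)\le\tau_5(\nu)$. It also holds on the
remaining edges, where $\tau_e(\mu)=b_e$. So the two cost vectors agree on $\B$, and (B)
follows.

Let $I$ be a phase. Suppose first that on $I$ some outer path is not shortest, or no
path through $\B$ is shortest. Then segment $2$, segment $3$, or $\B$ carries no flow
throughout $I$. Deleting it leaves an SP network. By (SP1) all edge costs are
nondecreasing on $I$, and Theorem~\ref{th:monotone} applies. We may therefore assume
that
\begin{equation}\label{eq:tight}
\tau_5=\tau_3-\tau_1=\tau_2-\tau_4\qquad\text{on }I .
\end{equation}
Note that \eqref{eq:cons} and \eqref{eq:tight} are invariant under the exchange
$1\leftrightarrow4$, $2\leftrightarrow3$.

\medskip\noindent
\emph{Step 1: $\tau_1,\dots,\tau_4$ are nondecreasing on $I$.}
Let $\mu<\nu$ in $I$. Suppose $\Delta\tau_1<0$. Then $\Delta x_1<0<\Delta x_3$, so
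$\Delta\tau_5>0$ and $\Delta x_5>0$. Hence $\Delta x_2<0$ and
$\Delta\tau_4=\Delta\tau_2-\Delta\tau_5<0$. Thus $\Delta x_2$ and $\Delta x_4$ are both
negative, which contradicts \eqref{eq:cons}.

Suppose $\Delta\tau_3<0$. Then $\Delta x_3<0<\Delta x_1$, so $\Delta\tau_5<0$ and
$\Delta x_5<0$. Hence $\Delta x_4<0<\Delta x_2$, and
$\Delta\tau_5=\Delta\tau_2-\Delta\tau_4\ge0$, a contradiction. The indices $4$ and $2$
follow by symmetry.

\medskip\noindent
\emph{Step 2: the cost of the bridge.}
Let $\mu\in I$ and $\nu>\mu$. We claim the following.
\begin{itemize}
\item[(i)] If $\Delta\tau_5>0$, then $r_1r_4<r_2r_3$ at $\nu$, and $a_1a_4<a_2a_3$.
Here $\nu$ need not be in $I$.
\item[(ii)] If $\Delta\tau_5<0$ and $\nu\in I$, then $r_1r_4\ge r_2r_3$ at $\mu$.
\end{itemize}
Both proofs use that, for $a_2>0$ and $h\ge0$, the ratio
\begin{equation}\label{eq:ratio}
\frac{c_1'(y+h)}{c_2'(y)}=\frac{a_1}{a_2}\Bigl(1+\frac hy\Bigr)^{d-1}
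\end{equation}
is nonincreasing in $y>0$.

In case (i) we have $\bar x_5>x_5$, so the bridge is used at $\nu$. Thus
$\tau_5\le\tau_3-\tau_1$ and $\tau_5\le\tau_2-\tau_4$ at $\nu$. With \eqref{eq:tight} at
$\mu$, this gives $\Delta\tau_3>\Delta\tau_1$ and $\Delta\tau_2>\Delta\tau_4$. If
$\Delta x_3\le0$, then $\Delta x_1>0$ and $\Delta\tau_3\le0\le\Delta\tau_1$, which is
false. So $\Delta x_3>0$, and likewise $\Delta x_2>0$. By \eqref{eq:cons} all four loads
increase, and hence
\[
\Delta\tau_3>\Delta\tau_1\ge0,\qquad\Delta\tau_2>\Delta\tau_4\ge0 .
\]
In particular $r_2(\nu)$ and $r_3(\nu)$ are positive. By \eqref{eq:ratio},
\[
\Delta\tau_1\ge\int_{x_2}^{\bar x_2}c_1'(y+\bar x_5)\,dy
\ge\frac{r_1(\nu)}{r_2(\nu)}\,\Delta\tau_2,
\qquad\text{and symmetrically}\qquad
\Delta\tau_4\ge\frac{r_4(\nu)}{r_3(\nu)}\,\Delta\tau_3 .
\]
Multiplying these and using $\Delta\tau_1\Delta\tau_4<\Delta\tau_2\Delta\tau_3$, we get
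$r_1r_4<r_2r_3$ at $\nu$. Since $\bar x_1\ge\bar x_2>0$ and $\bar x_4\ge\bar x_3>0$,
this implies $a_1a_4<a_2a_3$.

In case (ii) we may assume that $r_2(\mu)r_3(\mu)>0$. Then $a_2,a_3,x_2,x_3$ are
positive, and Step~1 gives $\Delta x_2,\Delta x_3\ge0$. Moreover $\bar x_5<x_5$,
$0\le\Delta\tau_3<\Delta\tau_1$, and $0\le\Delta\tau_2<\Delta\tau_4$. By
\eqref{eq:ratio},
\[
\Delta\tau_1\le\int_{x_2}^{\bar x_2}c_1'(y+x_5)\,dy
\le\frac{r_1(\mu)}{r_2(\mu)}\,\Delta\tau_2,
\qquad\text{and symmetrically}\qquad
\Delta\tau_4\le\frac{r_4(\mu)}{r_3(\mu)}\,\Delta\tau_3 .
\]
Multiplying these proves (ii).

By (i) and (ii), $\tau_5$ has no peak on $I$. It follows that
\[
I_-=\{\mu\in I:\tau_5(\nu)<\tau_5(\mu)\text{ for some }\nu\in I\text{ with }\nu>\mu\}
\]
is an initial subinterval of $I$, possibly empty. On $I\setminus I_-$ the function
$\tau_5$ is nondecreasing. By Step~1 and (B), so are all edge costs, and
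Theorem~\ref{th:monotone} shows that the PoA is valley-shaped on the interior of
$I\setminus I_-$. By continuity, the next step completes the proof.

\medskip\noindent
\emph{Step 3: the PoA is nonincreasing on $I_-$.}
Suppose first that $a_1a_4\ge a_2a_3$. By (i), $\tau_5(k\mu)\le\tau_5(\mu)$ for all
$\mu\in I$. By (B) and \eqref{eq:tight}, every path used by an equilibrium of demand
$k\mu$ belongs to $\cP(\mu)$. In view of Lemma~\ref{le:optimum}(a),
Theorem~\ref{th:golden} applies on $I$.

Suppose now that $a_1a_4<a_2a_3$, and fix $\mu\in I_-$. Define
\[
\pi_1=\frac{a_3^{1/d}}{a_1^{1/d}+a_3^{1/d}},\qquad
\pi_2=\frac{a_4^{1/d}}{a_2^{1/d}+a_4^{1/d}},
\]
so that $\pi_1>\pi_2$. The minimum of $a_1y^{d+1}+a_3(1-y)^{d+1}$ on $[0,1]$ is attained
at $\pi_1$ and equals $M_1=a_1\pi_1^d=a_3(1-\pi_1)^d$. Similarly, the minimum of
$a_2y^{d+1}+a_4(1-y)^{d+1}$ is $M_2=a_2\pi_2^d=a_4(1-\pi_2)^d$. Every
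$y\in\mathcal X_1$ has $y_1+y_3=y_2+y_4=1$, so \eqref{eq:Aprime} gives
\begin{equation}\label{eq:Alower}
A'(\mu)\ge d\mu^{d-1}(a_0+M_1+M_2).
\end{equation}

Consider the convex functions $q_1(z)=r_1z^2+r_3(1-z)^2$ and
$q_2(z)=r_2z^2+r_4(1-z)^2$, with $r_i=r_i(\mu)$. Writing $\xi=x_1/\mu$, we have
\[
q_1(\pi_1)=d\mu^{d-1}M_1\bigl(\xi^{d-1}\pi_1^{2-d}+(1-\xi)^{d-1}(1-\pi_1)^{2-d}\bigr)
\le d\mu^{d-1}M_1
\]
by H\"older's inequality, since $1<d<2$. In the same way,
$q_2(\pi_2)\le d\mu^{d-1}M_2$.

The functions $q_1$ and $q_2$ are minimized at $z_1=r_3/(r_1+r_3)$ and
$z_2=r_4/(r_2+r_4)$, where we set $z_1=0$ if $q_1\equiv0$ and $z_2=1$ if $q_2\equiv0$.
By (ii), $z_1\le z_2$. As $\pi_1>\pi_2$, there is $h\in[0,1]$ such that
\[
(1-h)z_1+h\pi_1=(1-h)z_2+h\pi_2 .
\]
Call this common value $z\in[0,1]$. By convexity, $q_i(z)\le q_i(\pi_i)$ for $i=1,2$.
Apply Lemma~\ref{le:dini} to the vector $g$ with weights $z$ and $1-z$ on the two outer
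paths. With \eqref{eq:Alower}, it yields
\[
D_+\lambda(\mu)\le d\mu^{d-1}a_0+q_1(z)+q_2(z)\le A'(\mu).
\]
As in the proof of Theorem~\ref{th:golden}, the PoA is nonincreasing on $I_-$.
\end{proof}

The valley property locates the worst demand.

\begin{corollary}\label{co:max}
Consider costs of degree $d$ on a network with the valley property in that degree; for
instance, an SP network with $d\ge1$, or an SP-bridged network with $1\le d\le\varphi$.
Unless the PoA is identically $1$, its maximum is attained at a breakpoint.
\end{corollary}

\begin{proof}
By Lemma~\ref{le:optimum}(c), the set of maximizers is a nonempty compact subset of
$(0,\infty)$. Let $[\mu_1,\mu_2]$ be one of its connected components. If it contained no
breakpoint, it would lie in a phase. That phase would contain points that are not
maximizers on both sides of $[\mu_1,\mu_2]$, and so it would contain a peak.
\end{proof}

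%======================================================================
\section{Examples and counterexamples}\label{se:examples}
%======================================================================

We now show that there are no other cases in which the valley property holds, apart from
single paths. It is enough to produce a peak on a subnetwork. Indeed, suppose the three
demands that witness the peak are smaller than $\bar\mu$. Give every other edge a
constant cost larger than the equilibrium cost of the subnetwork at demand $k\bar\mu$.
Then $\lambda$, $A$, and the active network are unchanged on $(0,\bar\mu)$.

\subsection{Degrees below one}

\begin{proposition}\label{pr:concave}
If $0<d<1$, no network with more than one path has the valley property in degree $d$.
On two parallel edges with costs $x^d$ and $1+x^d$, the PoA is not maximized at a
breakpoint.
\end{proposition}

\begin{proof}
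Take two distinct $O$-$D$ paths. When the second leaves the first for the first time, it
must next meet it at a later vertex. This gives a two-route subnetwork. Put the costs
$x^d$ and $1+x^d$ on one edge of each branch, and zero on its other edges. The game is
then the one on two parallel edges.

The only breakpoint is $1$, and $\mu=\lambda^{1/d}+(\lambda-1)^{1/d}$ for $\mu\ge1$.
Since $1/d>1$, the right derivative of $\lambda$ at $1$ equals $d=d\lambda(1)$. The
optimum at demand $1$ uses the second branch by Lemma~\ref{le:optimum}(a), so
\eqref{eq:A} and \eqref{eq:Aprime} give $A'(1)<dA(1)$. Hence the PoA has a positive right
derivative at $1$. It tends to $1$ at infinity, so it has a peak in the phase
$(1,\infty)$.
\end{proof}

\subsection{Peaks created by edges of small capacity}

Let $d>1$. We start from a two-route network whose equilibrium is always optimal, and we
add edges of very small capacity. One of them stops being used as the demand grows, and
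the others start being used.

Consider a network made of a two-route network $\Theta$ and $n+1$ further edges, called
\emph{chords}. For $j=0,\dots,n$, chord $j$ goes from a vertex $u_j$ of $\Theta$ to a
vertex $v_j$ of $\Theta$. Given labels $(\beta_w,\theta_w)\in\R^2$ on the vertices, put
\[
T_w(s)=\beta_w+\theta_ws,\qquad m_j=\theta_{v_j}-\theta_{u_j}.
\]

\begin{definition}
The labels are \emph{admissible} if
\begin{itemize}
\item $\beta$ and $\theta$ vanish at $O$ and are nondecreasing along the edges of
$\Theta$, and $\theta_t>\theta_o$;
\item $m_0<0$, and $m_j>0$ for $j\ge1$;
\item $T_{v_j}(1)\ge T_{u_j}(1)$ for all $j$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:thin}
Let $d>1$, and suppose that admissible labels exist. Let $U=(1/(d+1),1)$. For
$j=1,\dots,n$, choose $\sigma_j\in U$ and $\eta_j>0$, and define on $U$
\[
H(s)=s^{1-1/d}(1-s)^{1/d}+s^{-1/d}\sum_{j=1}^n\eta_j\,(s-\sigma_j)_+^{1+1/d}.
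\]
If $H$ has $N$ peaks on $U$, then there are costs of degree $d$ for which the PoA has
$N$ peaks in one phase. The active network of this phase consists of $\Theta$ and
chord $0$.
\end{lemma}

\begin{proof}
Let $y_e=1$ on the stems and $y_e=1/2$ on the branches. Give an edge $e=(w,w')$ of
$\Theta$ the cost
\[
c_e(x)=\beta_{w'}-\beta_w+(\theta_{w'}-\theta_w)(x/y_e)^d .
\]
With $s=\mu^d$, we then have $c_e(\mu y_e)=T_{w'}(s)-T_w(s)$. Set $s_0=\eta_0=1$, and
$s_j=(d+1)\sigma_j>1$ for $j\ge1$. For $\varepsilon>0$, give chord $j$ the cost
\[
b_j+\Bigl(\frac{x}{\varepsilon\kappa_j}\Bigr)^d,\qquad\text{where}\quad
b_j=T_{v_j}(s_j)-T_{u_j}(s_j),\quad\kappa_j=\eta_j|m_j|^{-1-1/d}.
\]
Admissibility gives $b_j\ge0$. Note that $T_{v_j}(s)-T_{u_j}(s)-b_j=m_j(s-s_j)$. In what
follows $\varepsilon\to0$, and all estimates are uniform for $\mu$ in compact subsets of
$(0,\infty)$.

\medskip\noindent
\emph{Equilibrium loads.}
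Let $x$ be an equilibrium load, and let $T^\varepsilon_w$ be the resulting distance from
$O$ to $w$. The cost of an edge $(w,w')$ is at least
$T^\varepsilon_{w'}-T^\varepsilon_w$, with equality if the edge is used. The cost of an
outer path is bounded independently of $\varepsilon$, so each chord has load
$x_j=O(\varepsilon)$. By flow conservation, the stems have loads $\mu+O(\varepsilon)$.
For some number $h$, the loads are $\mu/2+h+O(\varepsilon)$ on one branch and
$\mu/2-h+O(\varepsilon)$ on the other.

Suppose that all loads on one branch exceeded $\mu/2$ and all loads on the other were
below $\mu/2$. The former would cost exactly $T^\varepsilon_t-T^\varepsilon_o$. The
latter would cost strictly less, because $\theta_t>\theta_o$. This is impossible, so
$h=O(\varepsilon)$. Therefore $\delta_e=x_e-\mu y_e$ is $O(\varepsilon)$ on $\Theta$.
For small $\varepsilon$ all edges of $\Theta$ are used, and
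$T^\varepsilon_w=T_w(s)+O(\varepsilon)$. Consequently,
\begin{equation}\label{eq:chordload}
x_j=\varepsilon\kappa_j\bigl(T^\varepsilon_{v_j}-T^\varepsilon_{u_j}-b_j\bigr)_+^{1/d}
=\varepsilon\kappa_j\bigl(m_j(s-s_j)\bigr)_+^{1/d}+o(\varepsilon).
\end{equation}
For $s\in U$, the number $m_j(s-s_j)$ is positive if $j=0$ and negative otherwise. So,
for $s$ in a given compact subinterval of $U$ and $\varepsilon$ small, chord $0$ is used
and no other chord is active.

\medskip\noindent
\emph{Expansion of the PoA.}
Both $x$ and $\mu y$ are loads of flows of demand $\mu$. Hence every function $\psi$ on
the vertices satisfies
\begin{equation}\label{eq:parts}
\sum_{e=(w,w')\in\Theta}(\psi_{w'}-\psi_w)\,\delta_e
=-\sum_{j=0}^n(\psi_{v_j}-\psi_{u_j})\,x_j .
\end{equation}
Both outer paths are shortest, so $\lambda=\sum_{e\in\Theta}y_ec_e(x_e)$. We expand
around $\mu y$ and use \eqref{eq:parts} with $\psi=\theta$. For $s\in U$ this gives
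\begin{equation}\label{eq:lambdaeps}
\lambda(\mu)=T_D(s)-d\mu^{d-1}\sum_{j=0}^nm_jx_j+O(\varepsilon^2)
=T_D(s)+\varepsilon d\,s^{1-1/d}(1-s)^{1/d}+o(\varepsilon).
\end{equation}
Next we expand $V$ and use \eqref{eq:parts} with $\psi=T(s)$. For every $\mu>0$,
\begin{align*}
V(\mu)-\beta_D\mu-\frac{\theta_D\mu^{d+1}}{d+1}
&=\sum_{j=0}^nx_j\Bigl(\frac1{d+1}\Bigl(\frac{x_j}{\varepsilon\kappa_j}\Bigr)^d
-m_j(s-s_j)\Bigr)+O(\varepsilon^2)\\
&=-\frac{\varepsilon d}{d+1}\sum_{j=0}^n\kappa_j\bigl(m_j(s-s_j)\bigr)_+^{1+1/d}
+o(\varepsilon),
\end{align*}
by \eqref{eq:chordload}. Evaluate this at the demand $k\mu$, where $s=\mu^d\in U$. Since
$(k\mu)^d=(d+1)s>1$, the term $j=0$ vanishes. Lemma~\ref{le:optimum}(a) gives
\[
A(\mu)=T_D(s)-\varepsilon d\,s^{-1/d}\sum_{j=1}^n\eta_j(s-\sigma_j)_+^{1+1/d}
+o(\varepsilon).
\]
Together with \eqref{eq:lambdaeps}, this yields
\begin{equation}\label{eq:PoAeps}
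\PoA(\mu)=1+\varepsilon d\,\frac{H(s)}{T_D(s)}+o(\varepsilon),\qquad s=\mu^d\in U.
\end{equation}

No edge enters $O$, so the labels remain admissible if a constant $K>0$ is added to
$\beta_w$ for all $w\ne O$. For $K$ large, $H/T_D$ satisfies the finitely many strict
inequalities that define the $N$ peaks of $H$. Fix such a $K$. By \eqref{eq:PoAeps}, the
PoA satisfies them too when $\varepsilon$ is small.
\end{proof}

\begin{proposition}\label{pr:peaks}
Suppose that a two-route network with chords $0,\dots,n$ has admissible labels.
\begin{enumerate}
\item[(a)] If $n=0$ and $d>\varphi$, there are costs of degree $d$ for which the PoA has
a peak in a phase where all edges are active.
\item[(b)] If $n\ge1$ and $d>1$, there are costs of degree $d$ for which the PoA has $n$
peaks in one phase.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $s^{1-1/d}(1-s)^{1/d}$ has a strict maximum at $s=1-1/d$. This point
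lies in $U$ exactly when $d^2-d>1$, that is, when $d>\varphi$. Apply
Lemma~\ref{le:thin}.

(b) For any choice of the parameters, $H$ is $C^1$ on $U$ and $H'(s)\to-\infty$ as
$s\uparrow1$. We add the terms $j=1,\dots,n$ one at a time. Choose $\sigma_j\in U$ to the
right of all the points selected so far, so that the new term does not change $H$ near
them. Select a point in $(\sigma_j,1)$, and take $\eta_j$ so large that $H'>0$ there.
This is possible because $s^{-1/d}(s-\sigma_j)^{1+1/d}$ has a positive derivative for
$s>\sigma_j$. Then select a larger point, close to $1$, where $H'<0$. In the end $H'$
has the signs $+,-,\dots,+,-$ at $2n$ increasing points. So $H$ has $n$ peaks, and
Lemma~\ref{le:thin} applies.
\end{proof}

The labels suggested by Braess's classical example are often enough. These \emph{Braess
labels} are $(\beta,\theta)=(0,0)$ on the initial stem, $(0,1)$ in the interior of the
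first branch, $(1,0)$ in the interior of the second, and $(1,1)$ on the final stem. A
chord from the interior of the first branch to the interior of the second meets the
conditions on chord $0$. A chord in the opposite direction, or from $O$ to $D$, meets
the conditions on the chords $j\ge1$.

\begin{corollary}\label{co:many}
\leavevmode
\begin{enumerate}
\item[(a)] If $d>\varphi$, then no network outside the SP class has the valley property
in degree $d$. Moreover, the statement of Theorem~\ref{th:golden} is false for such $d$.
\item[(b)] Let $d>1$ and $N\ge1$. On the five-edge Wheatstone network with $N$ further
edges from $O$ to $D$, there are costs of degree $d$ for which the PoA has $N$ peaks in
one phase.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Proposition~\ref{pr:peaks} with the Braess labels. For (a), take the Wheatstone
subnetwork given by (SP2). Put the cost of the chord on one edge of its bridge, and zero
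on the other edges of the bridge. On this subnetwork all paths are shortest in the phase
that contains the peak, so the hypothesis on optimal flows in Theorem~\ref{th:golden}
holds there.
\end{proof}

\subsection{The classification}

It remains to show that, for degrees close to one, the SP-bridged networks are the only
exception.

\begin{proposition}\label{pr:others}
Let $d>1$. A network $\G$ that is neither SP nor SP-bridged does not have the valley
property in degree $d$.
\end{proposition}

\begin{proof}
By (SP2), $\G$ has a Wheatstone subnetwork $\W=\Theta\cup Q$, where $Q$ is a path from
$u$ to $v$. An \emph{ear} of $\W$ is a directed path of $\G$ between two distinct
vertices of $\W$ that has no other vertex and no edge in $\W$. An ear is \emph{backward}
if $\W$ contains a directed path from its last vertex to its first. It is
\emph{internal} if both its ends lie on $Q$.

\medskip\noindent
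\emph{Case 1: some Wheatstone subnetwork $\W$ has an ear that is neither backward nor
internal.}
The union of $\W$ and this ear is an acyclic subnetwork. If the ear starts at an interior
vertex of $Q$, extend it backward along $Q$ to $u$. If it ends at an interior vertex of
$Q$, extend it forward along $Q$ to $v$. At most one of these happens. We obtain a path
$Q'$ between vertices $u'$ and $v'$ of $\Theta$, with $(u',v')\ne(u,v)$. Outside $\Theta$,
it shares with $Q$ at most a common initial part or a common final part.

The $O$-$D$ paths of $\Theta\cup Q\cup Q'$ correspond bijectively to those of the acyclic
network $\Gamma$ formed by $\Theta$ and the chords $(u,v)$ and $(u',v')$. Any game on
$\Gamma$ is reproduced by putting the costs of the chords on an edge of $Q\setminus Q'$
and an edge of $Q'\setminus Q$, and zero on the other edges of $Q\cup Q'$. By
Proposition~\ref{pr:peaks}(b), it suffices to find admissible labels on $\Gamma$.

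We claim that one of the two chords can be reversed without creating a directed cycle.
Suppose that reversing $(u,v)$ creates one. This cycle must use both chords. So $\Theta$
contains directed paths, possibly trivial, from $u$ to $u'$ and from $v'$ to $v$. As
$\Gamma$ is acyclic, $\Theta$ has no path from $v'$ to $u'$. It follows that $u'$ is
interior to the first branch and $v'$ is interior to the second. Now reverse $(u',v')$
instead. A cycle would again use both chords, and it would give paths in $\Theta$ from
$u'$ to $u$ and from $v$ to $v'$. This forces $(u',v')=(u,v)$, which is false. The claim
is proved.

Let chord $0$ be a chord that can be reversed. Choose $\theta$ strictly increasing along
the edges of $\Gamma$ with that chord reversed. Choose $\beta$ strictly increasing along
the edges of $\Gamma$ itself. Normalize both to vanish at $O$. After $\beta$ is
multiplied by a large constant, these labels are admissible.

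\medskip\noindent
\emph{Case 2: every ear of every Wheatstone subnetwork is backward or internal.}
Fix $\W=\Theta\cup Q$. A path $p\in\cP$ is a concatenation of edges of $\W$ and ears, and
it obeys the following rule.
\begin{itemize}
\item[(F)] Suppose $p$ is at a vertex $w\neq D$ of $\W$ that is not on $Q$, and has
already visited all the vertices from which $w$ can be reached in $\W$. Then its next
edge belongs to $\W$.
\end{itemize}
Indeed, an ear that starts at $w$ is backward, so it ends at a visited vertex. By (F),
$p$ begins with the initial stem followed by all of segment $1$ or all of segment $3$.
The same argument with all edges reversed shows that $p$ ends with segment $2$ or
segment $4$, followed by the final stem. The combinations $1,2$ and $3,4$ give the outer
paths.

Suppose that some $p$ has the combination $3,2$. Its middle part goes from $v$ to $u$,
and otherwise avoids the stems and segments $2$ and $3$. Let $u'$ be the last vertex of
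this part on segment $4$. Let $v'$ be the first later vertex on segment $1$, and let $Q'$
be the portion of $p$ from $u'$ to $v'$. Then $Q'$ meets $\Theta$ only at its ends,
although it may intersect $Q$. The vertex $u'$ is interior to the second branch, and $v'$
is interior to the first.

A simple $O$-$D$ path in $\Theta\cup Q\cup Q'$ can leave $\Theta$ only at $u$ or $u'$,
and it can return only at $v$ or $v'$. When it is at $u$ it has visited $v'$, and when it
is at $u'$ it has visited $v$. Therefore it makes at most one excursion, which goes from
$u$ to $v$ or from $u'$ to $v'$. Put the costs of two chords on the first edges of $Q$
and $Q'$, and zero on the other edges of $Q\cup Q'$. Up to duplicating some paths, this
reproduces any game on $\Theta$ with the chords $(u,v)$ and $(u',v')$. The Braess labels
are admissible for these chords, so Proposition~\ref{pr:peaks}(b) gives a peak.

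Finally, suppose that every path $p$ other than the outer ones has the combination $1,4$.
We derive a contradiction. The middle part of $p$ goes from $u$ to $v$, and otherwise
avoids the stems and segments $1$ and $4$. Suppose it visits the interior of segment $2$,
for the first time at $w$. An ear that ends at $w$ is backward, so it starts later on
segment $2$ or on the final stem. Hence $p$ does not reach $w$ by an ear, and it must
arrive by the first edge of segment $2$. By (F) it then follows that segment to $t$,
which is impossible. Symmetrically, the middle part avoids the interior of segment $3$.

So the middle parts meet $\Theta$ only at $u$ and $v$, and $\G$ is a bridged network
whose bridge $\B$ is their union. By assumption $\B$ is not SP, and so it has a
Wheatstone subnetwork. Extend the stems of that subnetwork along $\Theta$ to $O$ and to
$D$. The result is a Wheatstone subnetwork of $\G$, and segment $2$ is an ear that goes
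from its initial stem to its final stem. This ear is neither backward nor internal,
contrary to the hypothesis of Case~2.
\end{proof}

\begin{theorem}\label{th:classification}
Let $d>0$. A network has the valley property in degree $d$ if and only if one of the
following holds:
\begin{enumerate}
\item[(a)] $d<1$ and the network is a single path;
\item[(b)] $d=1$;
\item[(c)] $1<d\le\varphi$ and the network is SP or SP-bridged;
\item[(d)] $d>\varphi$ and the network is SP.
\end{enumerate}
\end{theorem}

\begin{proof}
On a single path the PoA is identically $1$. The other cases are sufficient by
Theorem~\ref{th:monotone}, Corollary~\ref{co:SP}, and Theorem~\ref{th:bridged}. Necessity
follows from Proposition~\ref{pr:concave} if $d<1$, from Proposition~\ref{pr:others} if
$1<d\le\varphi$, and from Corollary~\ref{co:many}(a) if $d>\varphi$.
\end{proof}

\subsection{A global maximum away from the breakpoints}

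The peaks produced by Lemma~\ref{le:thin} are low, and they need not be global maxima.
Our last example shows that, for each $d>1$, the conclusion of Corollary~\ref{co:max} can
also fail on a general network.

\begin{example}\label{ex:global}
Let $d>1$ and $\gamma=d/((d+1)k)$. Fix $\delta\in(1-\gamma/d,1)$ and
$K>3\delta/(1-\delta)$, and let $\varepsilon>0$ be small. We connect two networks in
series, so that their functions $\lambda$ add up, and so do their functions $A$.

The first network has two parallel edges, with costs $K+x^d$ and $K+1$. For it,
\[
\lambda_1(\mu)=K+\min\{\mu^d,1\},\qquad
A_1(\mu)=\begin{cases}K+\mu^d&\text{if }\mu\le1/k,\\
K+1-\gamma/\mu&\text{if }\mu\ge1/k.\end{cases}
\]
The second is the five-edge Wheatstone network with $c_1(x)=c_4(x)=\delta(2x)^d$,
$c_2(x)=c_3(x)=\delta$, and cost $\delta(x/\varepsilon)^d$ on the bridge. Let
$\mu_0=(2^d+\varepsilon^{-d})^{-1/d}$. For $\mu<\mu_0$, only the path through the bridge
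is shortest. For $\mu_0\le\mu\le1$, all three paths are shortest and each outer path
carries $(\mu-x_5)/2$, where
\[
(\mu+x_5)^d+(x_5/\varepsilon)^d=1,\qquad
\lambda_2(\mu)=\delta\bigl(2-(x_5/\varepsilon)^d\bigr).
\]
For $\mu>1$, only the outer paths are shortest, and they share the demand equally. By
Lemma~\ref{le:optimum}(a), $A_2(\mu)=\delta(1+\mu^d)$ for $\mu\ge1/k$. The whole
seven-edge network has exactly two breakpoints, $\mu_0$ and $1$.

Consider first the breakpoint $1$. Since $x_5\le1-\mu$ and $d>1$, the left derivative of
$\lambda_2$ at $1$ is zero. The left derivative of $\lambda$ is therefore $d$, which is
smaller than $A'(1)=\gamma+\delta d$. As $\lambda(1)\ge A(1)$, the PoA has a negative left
derivative at $1$. So $1$ is not a maximizer.

Consider now $\mu_0$, and let $\varepsilon\to0$. Then $\mu_0\to0$ and
$\mu_0/\varepsilon\to1$. Eventually $\lambda_1(\mu_0)=A_1(\mu_0)$, while
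$\lambda_2(\mu_0)\to\delta$. If $y$ denotes the fraction of the demand on the bridge, then
\[
A_2(\mu_0)\ge\delta\min_{0\le y\le1}\bigl((\mu_0/\varepsilon)^dy^{d+1}+1-y\bigr)
\longrightarrow\delta(1-\gamma).
\]
By the choice of $K$, for small $\varepsilon$ we get
\[
\PoA(\mu_0)\le1+\frac{\delta\gamma+o(1)}{K}<1+\frac{\gamma}{K+3}
<1+\frac{\gamma}{K+1-\gamma+2\delta}=\PoA(1).
\]
The maximum of the PoA, which exists by Lemma~\ref{le:optimum}(c), is thus attained at
neither breakpoint.
\end{example}

%======================================================================
\section{List of symbols}
%======================================================================

\noindent
\begin{tabular}{p{.14\textwidth}p{.78\textwidth}}
$a_e,\ b_e,\ d$ & coefficients and common degree of the costs\\
$A(\mu)$ & optimal social cost per unit of demand, see \eqref{eq:A}\\
$\B$ & bridge of a bridged network\\
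$D_+$ & lower right Dini derivative\\
$k$ & scaling factor $(d+1)^{1/d}$\\
$\cP(\mu)$ & shortest paths at equilibrium\\
$r_e(\mu)$ & slope of $c_e$ at the equilibrium load\\
$s$ & the variable $\mu^d$\\
$V(\mu)$ & minimum of the Beckmann potential\\
$\beta_w,\ \theta_w$ & vertex labels\\
$\Theta$ & two-route network\\
$\lambda(\mu),\ \tau_e(\mu)$ & equilibrium cost of a shortest path and of the edge $e$\\
$\mu$ & demand\\
$\varphi$ & golden ratio $(1+\sqrt5)/2$
\end{tabular}

\begin{thebibliography}{}

\bibitem[Beckmann et~al., 1956]{BMW}
Beckmann, M.~J., McGuire, C.~B., and Winsten, C.~B. (1956).
\newblock {\em Studies in the Economics of Transportation}.
\newblock Yale University Press, New Haven, CT.

\bibitem[Cenciarelli et~al., 2019]{CGS}
Cenciarelli, P., Gorla, D., and Salvo, I. (2019).
\newblock A polynomial-time algorithm for detecting the possibility of Braess paradox
in directed graphs.
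\newblock {\em Algorithmica}, 81. arXiv:1610.09320.

\bibitem[Chen et~al., 2016]{CDH}
Chen, X., Diao, Z., and Hu, X. (2016).
\newblock Network characterizations for excluding Braess's paradox.
\newblock {\em Theory Comput. Syst.}, 59:747--780.

\bibitem[Colini-Baldeschi et~al., 2020]{CCMS}
Colini-Baldeschi, R., Cominetti, R., Mertikopoulos, P., and Scarsini, M. (2020).
\newblock When is selfish routing bad? The price of anarchy in light and heavy traffic.
\newblock {\em Oper. Res.}, 68(2):411--434.

\bibitem[Cominetti et~al., 2024a]{CDS}
Cominetti, R., Dose, V., and Scarsini, M. (2024a).
\newblock The price of anarchy in routing games as a function of the demand.
\newblock {\em Math. Program.}, 203:531--558. arXiv:1907.10101.

\bibitem[Cominetti et~al., 2024b]{CDSphase}
Cominetti, R., Dose, V., and Scarsini, M. (2024b).
\newblock Phase transitions of the price-of-anarchy function in multi-commodity routing
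games.
\newblock {\em Transportation Res. Part B}, 182:102922.

\bibitem[Cominetti et~al., 2024c]{CDSmono}
Cominetti, R., Dose, V., and Scarsini, M. (2024c).
\newblock Monotonicity of equilibria in nonatomic congestion games.
\newblock {\em European J. Oper. Res.}, 316. arXiv:2308.00434.

\bibitem[D'Ambrosio, 2026]{DAm}
D'Ambrosio, I. (2026).
\newblock An exact counterexample to affine-like price-of-anarchy shape in quartic BPR
routing.
\newblock arXiv:2609.26179.

\bibitem[Dose, 2026]{Dos}
Dose, V. (2026).
\newblock Optimal traffic conditions in two-link parallel networks with polynomial costs.
\newblock {\em Optim. Lett.} doi:10.1007/s11590-026-02323-8.

\bibitem[Josefsson and Patriksson, 2007]{JP}
Josefsson, M. and Patriksson, M. (2007).
\newblock Sensitivity analysis of separable traffic equilibrium equilibria with
application to bilevel optimization in network design.
\newblock {\em Transportation Res. Part B}, 41(1):4--31.

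\bibitem[Klimm and Warode, 2022]{KW}
Klimm, M. and Warode, P. (2022).
\newblock Parametric computation of minimum-cost flows with piecewise quadratic costs.
\newblock {\em Math. Oper. Res.}, 47(1):812--846.

\bibitem[Milchtaich, 2006]{Mil}
Milchtaich, I. (2006).
\newblock Network topology and the efficiency of equilibrium.
\newblock {\em Games Econom. Behav.}, 57(2):321--346.

\bibitem[O'Hare et~al., 2016]{OCW}
O'Hare, S.~J., Connors, R.~D., and Watling, D.~P. (2016).
\newblock Mechanisms that govern how the price of anarchy varies with travel demand.
\newblock {\em Transportation Res. Part B}, 84:55--80.

\bibitem[Roughgarden, 2003]{Rou}
Roughgarden, T. (2003).
\newblock The price of anarchy is independent of the network topology.
\newblock {\em J. Comput. System Sci.}, 67(2):341--364.

\bibitem[Roughgarden and Tardos, 2002]{RT}
Roughgarden, T. and Tardos, \'E. (2002).
\newblock How bad is selfish routing?
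\newblock {\em J. ACM}, 49(2):236--259.

\bibitem[Wang et~al., 2026]{WSW}
Wang, J., Shao, H., and Wu, T. (2026).
\newblock Regularity of the price of anarchy in routing games over the multivariate
demand space.
\newblock arXiv:2610.16185.

\bibitem[Wu et~al., 2021]{WMCX}
Wu, Z., M\"ohring, R.~H., Chen, Y., and Xu, D. (2021).
\newblock Selfishness need not be bad.
\newblock {\em Oper. Res.}, 69(2):410--435.

\bibitem[Youn et~al., 2008]{YGJ}
Youn, H., Gastner, M.~T., and Jeong, H. (2008).
\newblock Price of anarchy in transportation networks: efficiency and optimality control.
\newblock {\em Phys. Rev. Lett.}, 101(12):128701.

\end{thebibliography}

\end{document}
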